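\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\title{Dynamic-Threshold Algorithms With and Without Reset:\\ A Short Proof of the Complexity Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Xie and Yang showed that the reset step of a Condat-type algorithm for the continuous quadratic knapsack problem can change the order of its running time. On a two-parameter family of instances, the algorithm with reset (DTA) takes \(\Theta(m_1+m_2^2)\) time, and the algorithm without it (NDTA) takes \(\Theta((m_1+m_2)^2)\) time. Their proof computes the active set and the threshold in every removal pass. We prove the same theorem, for the same family, without computing these trajectories. A single inequality on the input guarantees that one entry, as long as it is active, holds the threshold below another. A block of \(\ell\) entries linked by this inequality must be deleted in \(\ell\) different passes, and all the quadratic lower bounds follow.
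\end{abstract}

\section{Introduction}

This paper concerns the continuous quadratic knapsack problem
\begin{equation}\label{P}
\min_{x\in\mathbb R^n}\ \sum_{i=1}^n w_ix_i^2
\quad\text{s.t.}\quad \sum_{i=1}^n w_ix_i=c,\quad x\le b,
\tag{P}
\end{equation}
with weights \(w_i>0\) and with \(D:=\sum_{i=1}^n w_ib_i-c>0\). For unit weights, the substitution \(z=b-x\) turns it into the projection of \(b\) onto the simplex \(\{z\ge0:\sum_iz_i=D\}\).

\subsection{Related Work}

Brucker~\cite{Brucker} solved continuous quadratic knapsack problems in linear time. Methods with weaker guarantees are often faster in practice. Michelot~\cite{Michelot} projects onto the simplex by repeatedly discarding the entries below a threshold, and Cominetti et al.~\cite{CMS} analyzed a closely related Newton method with an \(O(n^2)\) bound. Condat~\cite{Condat} updates the threshold after each entry and introduced the reset step. The preprint version of his paper also exhibits an input on which Michelot's method takes quadratic time. Weighted projection algorithms were developed by Perez et al.~\cite{Perez}.

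The closest work is that of Liu, Xie and Yang~\cite{LXY}. They adapted Condat's method to~\eqref{P} under the name DTA and compared it with a variant without reset, NDTA. Their main complexity result~\cite[Theorem~7]{LXY} determines the running times of both on an explicit family. The only proof we know is theirs. It derives formulas for the intermediate thresholds and bounds them from both sides, in order to identify exactly which entries each pass deletes. This is done for the prefix and for the suffix of the input by separate calculations. It is natural to ask whether the running times can instead be read off from the input.

\subsection{Our Contributions}

The algorithms, the instances and the statements of Theorems~\ref{thm:main} and~\ref{thm:gap} and Corollary~\ref{cor} are due to~\cite{LXY}. What we contribute is the following.
\begin{itemize}
\item[(i)] We introduce a relation between two input entries, called shielding, and show that a block in which each entry is shielded by the next forces quadratic work (Lemma~\ref{lem:shield}).
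\item[(ii)] We deduce~\cite[Theorem~7]{LXY} in full by exhibiting two such blocks. No intermediate threshold of the removal step is evaluated. The first pass and the transition from the prefix to the suffix need no separate treatment.
\item[(iii)] As complements, we obtain~\cite[Corollary~1]{LXY} from the same lemma and condense the proof of the gap bound~\cite[Theorem~8]{LXY}. Neither is needed for~(ii).
\end{itemize}
No result from the literature is used without proof.

\subsection{Organization of the Paper}

Section~\ref{sec:basic} recalls the algorithms and their elementary properties. Section~\ref{sec:removal} proves the shielding lemma. Section~\ref{sec:reset} proves the separation theorem and the two complements. Section~\ref{sec:concl} contains closing remarks.

\section{Basic Properties of the Dynamic-Threshold Algorithms}\label{sec:basic}

For a nonempty set \(S\subseteq\{1,\ldots,n\}\), define its weight, mean and threshold by
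\[
W(S)=\sum_{i\in S}w_i,\qquad
\mu(S)=\frac1{W(S)}\sum_{i\in S}w_ib_i,\qquad
\theta(S)=\mu(S)-\frac{D}{W(S)}.
\]
Thus \(\theta(S)<\mu(S)\), and for every \(\lambda\in\mathbb R\),
\begin{equation}\label{eq:id}
W(S)\bigl(\theta(S)-\lambda\bigr)=\sum_{i\in S}w_i(b_i-\lambda)-D.
\end{equation}
We also use the residual
\[
h(\lambda)=\sum_{i=1}^n w_i(b_i-\lambda)_+-D,\qquad\text{where } y_+=\max\{y,0\}.
\]
It is continuous, decreases strictly from \(+\infty\) to \(-D\) on \((-\infty,\max_ib_i]\), and is constant afterwards. Hence it has a unique zero \(\tau^*\).

\begin{algo}[DTA and NDTA~\cite{LXY}]\label{alg}
At every moment, \(\tau\) denotes \(\theta(S)\) for the current active set \(S\). DTA performs the following steps.
\begin{enumerate}[nosep]
\item Start with \(S=\{1\}\) and \(J=\emptyset\).
\item For \(i=2,\ldots,n\), skip \(i\) if \(b_i\le\tau\). Otherwise, add \(i\) to \(S\) if \(\theta(S\cup\{i\})>\theta(\{i\})\), and if not, \emph{reset}: \(J\leftarrow J\cup S\), \(S\leftarrow\{i\}\).
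\item For each \(j\in J\) in turn, add \(j\) to \(S\) if \(b_j>\tau\).
\item Make a pass through \(S\), testing each \(i\) and deleting it at once if \(b_i\le\tau\). Repeat until a pass deletes nothing.
\item Output \(x_i=\tau\) for \(i\in S\) and \(x_i=b_i\) for \(i\notin S\).
\end{enumerate}
NDTA adds every index that is not skipped in Step~2, so it never resets and Step~3 is void.
\end{algo}

As in the proof of~\cite[Theorem~7]{LXY}, a pass visits the active indices in the order of their insertion, and arithmetic is exact and has unit cost. By~\eqref{eq:id}, the threshold of the new set \(S'\) after adding or deleting \(i\) is, respectively,
\begin{equation}\label{eq:update}
\tau+\frac{w_i(b_i-\tau)}{W(S')}
\qquad\text{or}\qquad
\tau+\frac{w_i(\tau-b_i)}{W(S')}.
\end{equation}
These are the constant-time updates in~\cite[Algorithms~1 and~2]{LXY}. Since an index enters \(J\) at most once, the running time is \(\Theta(n+T)\), where \(T\) is the number of tests in Step~4.

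The next lemma collects routine facts; compare~\cite{Condat} and~\cite[Section~3]{LXY}.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If Step~4 starts with \(m\) active indices, then \(T\le m(m+1)/2\).
\item The threshold never decreases, and the final active set is \(\{i:b_i>\tau^*\}\).
\item DTA resets at \(i\) if and only if \(b_i-D/w_i\ge\mu(S)\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every pass but the last shrinks \(S\). The set never becomes empty, because \(\theta(\{i\})<b_i\).

(b) Additions and deletions do not decrease \(\tau\), by~\eqref{eq:update}, and at a reset \(\theta(\{i\})\ge\theta(S\cup\{i\})>\tau\). An index outside the final set satisfied \(b_i\le\tau\) at some moment, hence also at the end. An index in it survived the last pass. So finally \(S=\{i:b_i>\tau\}\), and~\eqref{eq:id} with \(\lambda=\tau\) gives \(h(\tau)=0\).

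(c) The number \(\theta(S\cup\{i\})\) is the average of \(\mu(S)\) and \(\theta(\{i\})=b_i-D/w_i\) with weights \(W(S)\) and \(w_i\). It is therefore at most \(\theta(\{i\})\) exactly when \(\mu(S)\) is. In that case \(b_i>\mu(S)>\tau\), so \(i\) is not skipped.
\end{proof}

\section{Analysis of the Removal Mechanism}\label{sec:removal}

Replacing the terms in~\eqref{eq:id} by their positive parts gives the familiar bound \(\theta(S)\le\tau^*\), on which Condat's method rests~\cite{Condat}. We make the same estimate but leave one term as it is.

\begin{definition}
The entry \(b_j\) \emph{shields} the entry \(b_i\) if
\[
w_j(b_i-b_j)>h(b_i).
\]
A \emph{chain} is a block of consecutive input entries, all at most \(\tau^*\), in which every entry but the last is shielded by the next one.
\end{definition}

Both notions depend on the input alone. From now on we identify an entry with its index.

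\begin{lemma}\label{lem:shield}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If \(b_j\) shields \(b_i\), then \(\tau<b_i\) whenever \(b_j\) is active.
\item If a chain of length \(\ell\) is active, in its input order, when Step~4 starts, then \(T\ge\ell(\ell+1)/2\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let \(j\in S\) and take \(\lambda=b_i\) in~\eqref{eq:id}. Keeping the term of \(j\) and bounding the others by their positive parts, we get
\[
W(S)(\tau-b_i)\le w_j(b_j-b_i)+h(b_i)<0.
\]

(b) By Lemma~\ref{lem:basic}(b), every entry \(b_i\) of the chain is deleted. Say this happens in pass \(p_i\), so that \(b_i\) is tested \(p_i\) times. If \(b_{i+1}\) is also in the chain, then by~(a) it is deleted before \(b_i\). But each pass visits it after \(b_i\), so \(p_{i+1}<p_i\). The \(p_i\) are thus \(\ell\) distinct positive integers, and \(T\ge\sum_ip_i\ge\ell(\ell+1)/2\).
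\end{proof}

The observation that an entry already visited must wait for the next pass is also used in~\cite{LXY}. Part~(a) lets us apply it without knowing which other entries are active.

\section{Analysis of the Reset Mechanism}\label{sec:reset}

\subsection{Complexity Separation}

We first recall the family of instances.

\begin{example}[{\cite[Example~1]{LXY}}]\label{ex}
Fix integers \(m_1\ge3\) and \(m_2\ge5\), with \(n=m_1+m_2\). All weights equal \(1\), the input is
\[
b=(u_1,\ldots,u_{m_1},v_1,\ldots,v_{m_2}),
\]
and \(c=\sum_ib_i-1\), so that \(D=1\). With \(C_1=1\), \(C_k=n(k+1)C_{k-1}\) for \(2\le k\le m_2-2\), and any \(0<\epsilon<1/(2nC_{m_2-2})\), the suffix is
\[
v_1=3-\epsilon C_{m_2-2},\qquad v_2=v_3=\tfrac72,\qquad v_j=3-\epsilon C_{j-3}\quad(4\le j\le m_2).
\]
The prefix has \(u_2=1\) and, for \(3\le k\le m_1\),
\begin{equation}\label{eq:uk}
u_k=\min\Bigl\{u_{k-1}-1,\ \ q_ku_{k-1}-Q_k-1,\ \ \frac{Q_k}{q_k-1}-1,\ \ -1\Bigr\},
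\end{equation}
where \(q_k=m_2+k-1\) and \(Q_k=\sum_{i=2}^{k-1}u_i+\sum_{j=1}^{m_2}v_j-1\). Its first entry is
\begin{equation}\label{eq:u1}
u_1=\min\Bigl\{-2,\ \min_{3\le k\le n}\Bigl((k-1)b_k-\sum_{i=2}^{k-1}b_i\Bigr)\Bigr\}.
\end{equation}
(In~\cite{LXY}, the ranges \(k\le m_1\) and \(k>m_1\) of the inner minimum are written separately.)
\end{example}

\begin{theorem}[{\cite[Theorem~7]{LXY}}]\label{thm:main}
On the instances of Example~\ref{ex}, DTA takes \(\Theta(m_1+m_2^2)\) time and NDTA takes \(\Theta((m_1+m_2)^2)\) time. For \(m_2^2=\Theta(m_1)\), these times are \(\Theta(m_1)\) and \(\Theta(m_1^2)\).
\end{theorem}

\begin{proof}
Every \(v_j\) lies in \((\frac52,\frac72]\), and \(1=u_2>0\ge u_3>\cdots>u_{m_1}\). By~\eqref{eq:u1},
\begin{equation}\label{eq:mean}
b_k\ge\mu(\{1,\ldots,k-1\})\qquad(2\le k\le n).
\end{equation}
By induction, \(u_1\) is therefore a smallest entry. Only \(v_2\) and \(v_3\) exceed \(3\), so \(h(3)=0\) and \(\tau^*=3\).

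\smallskip\noindent
\textbf{Two chains.}
For \(3\le k\le m_1\), only \(u_2,\ldots,u_{k-1}\) and the suffix contribute to \(h(u_{k-1})\). The second term of~\eqref{eq:uk} then gives
\[
h(u_{k-1})=Q_k-(q_k-1)u_{k-1}<u_{k-1}-u_k.
\]
Hence \((u_2,\ldots,u_{m_1})\) is a chain, of length \(m_1-1\).

Since \(h\) is \(n\)-Lipschitz and \(h(3)=0\), for \(r<s\) we have
\[
h(3-\epsilon C_r)\le n\epsilon C_r<\epsilon C_s-\epsilon C_r,
\]
that is, \(3-\epsilon C_s\) shields \(3-\epsilon C_r\). Hence \((v_4,\ldots,v_{m_2})\) is a chain, of length \(m_2-3\), and \(v_1\) shields all its entries. It also shields \(v_2\) and \(v_3\), because \(h(\frac72)=-1\).

\smallskip\noindent
\textbf{NDTA.}
By~\eqref{eq:mean} and \(\theta<\mu\), Step~2 adds every entry. Both chains are then active, and one of them has length at least \((n-4)/2\ge n/4\). Lemmas~\ref{lem:basic}(a) and~\ref{lem:shield}(b) give \(T=\Theta(n^2)\).

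\smallskip\noindent
\textbf{DTA.}
By Lemma~\ref{lem:basic}(c), an entry causes a reset exactly when it exceeds the active mean by at least \(1\). So \(u_2\) causes a reset, the entries \(u_3,\ldots,u_{m_1}\) are skipped at \(\tau=0\), and \(v_1\) causes another reset. Suffix entries differ by less than \(1\), so no further reset occurs. Thus \(v_1\) stays active during Step~2, and by Lemma~\ref{lem:shield}(a) the rest of the suffix is added. Step~3 adds neither \(u_1\) nor \(u_2\), since \(\tau\ge v_1-1>1\).

Step~4 therefore starts with exactly the \(m_2\) suffix entries, which contain a chain of length \(m_2-3\ge2m_2/5\). Lemmas~\ref{lem:basic}(a) and~\ref{lem:shield}(b) give \(T=\Theta(m_2^2)\).

\smallskip
In both cases the running time is \(\Theta(n+T)\), which proves the theorem.
\end{proof}

\begin{remark}
The proof uses less than Example~\ref{ex} provides. It applies whenever \(C_k>(n+1)C_{k-1}\) and \(u_k\) is at most the first two terms of~\eqref{eq:uk}. In particular, the third term is not needed. In~\cite{LXY} that term ensures that \(u_k\) is deleted in a prescribed pass, whereas here it is enough that \(u_k\) is deleted eventually.
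\end{remark}

The same lemma handles the factorial instance of~\cite{LXY}.

\begin{corollary}[{\cite[Corollary~1]{LXY}}]\label{cor}
Let \(n\ge4\) and \(F_k=\sum_{\ell=1}^k\ell!\). For unit weights, \(D=1\) and \(b=(-F_{n-1},1,-F_1,\ldots,-F_{n-2})\), DTA takes \(\Theta(n)\) time and NDTA takes \(\Theta(n^2)\) time.
\end{corollary}

\begin{proof}
DTA resets at \(b_2\), reaching \(\tau=0\), and adds nothing afterwards. For NDTA, note that \(h(0)=0\) and that \(h\) has slope \(-\ell\) on \((-F_\ell,-F_{\ell-1})\), where \(F_0=0\). Hence, for \(1\le k\le n-2\),
\[
h(-F_k)=\sum_{\ell=1}^k\ell\cdot\ell!=(k+1)!-1<F_{k+1}-F_k.
\]
As \(h(1)=-1\), each negative entry shields every larger entry. In particular \(b_1\) shields all the others, so all are added, and \((b_3,\ldots,b_n)\) is a chain. Lemmas~\ref{lem:basic}(a) and~\ref{lem:shield}(b) give \(T=\Theta(n^2)\).
\end{proof}

\subsection{A Necessary Condition for Long Removal Phases}

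We close with the companion bound of~\cite{LXY}. The contraction argument below is theirs. We shorten it by following the smallest active entry instead of the weighted mean of the deleted ones.

\begin{theorem}[{\cite[Theorem~8]{LXY}}]\label{thm:gap}
Let \(S_t\) be the active set when pass \(t\) of Step~4 starts, and put \(m=|S_1|\). Let \(K\ge1\) and \(3\le s\le m/K\) be integers such that each of the first \(s\) passes deletes between \(1\) and \(K\) entries and strictly increases the threshold. Over \(S_1\), let \(\xi\) be the largest ratio of two weights, and let \(\delta\) and \(L_b\) be the smallest positive difference and the largest difference of two entries. Then
\[
\delta<L_b\,(1+r_{s-1})\prod_{t=2}^{s-2}r_t,
\qquad\text{where } r_t=\frac{K\xi}{m-tK}.
\]
\end{theorem}

\begin{proof}
Put \(\tau_t=\theta(S_t)\), \(a_t=\min_{i\in S_t}b_i\) and \(e_t=\tau_t-a_t\). For \(t\le s\), identity~\eqref{eq:id} gives
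\[
0<W(S_{t+1})(\tau_{t+1}-\tau_t)=\sum_{i\in S_t\setminus S_{t+1}}w_i(\tau_t-b_i)\le W(S_t\setminus S_{t+1})\,e_t,
\]
so \(e_t>0\). Every survivor of pass \(t\) exceeds \(\tau_t\), and there are at least \(m-tK\) survivors. Therefore, for \(t<s\),
\[
a_t<\tau_t<a_{t+1}<\tau_{t+1}\le\tau_t+r_te_t.
\]
This yields both \(e_{t+1}<r_te_t\) and \(\delta\le a_{t+1}-a_t<(1+r_t)e_t\). Use the second inequality for \(t=s-1\) and the first for \(2\le t\le s-2\). Finally, \(e_2<L_b\) because \(\tau_2<\mu(S_2)\).
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have derived the complexity separation of Liu, Xie and Yang from one inequality between input entries. Their instances contain two chains, and each chain that reaches the removal step costs quadratic time in its length. NDTA admits both chains, while the resets of DTA keep the first one out. Lemma~\ref{lem:shield}(b) relies on each pass visiting an entry before the entry that shields it. It would be interesting to determine the worst-case cost when the order of visits changes from pass to pass.

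\end{document}
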